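# Minimax Regret of Multi-Agent Bandits over Heterogeneous Action Delay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that steers remote agents through a network cannot tell which of its commands an agent is carrying out. Hanna, Karakas, Yang and Fragouli address this by repetition, and observe that their algorithm for erased commands also handles randomly delayed ones. With $K$ actions and delays of order $d$, it pays an additive regret of $\tilde O(Kd)$. We determine how far this can be improved. For channels ordered by quality, and for a class of delay laws that includes all sums of independent geometric, Poisson, Bernoulli and constant delays, we find the minimax regret up to logarithmic factors. It is governed by the Fourier transforms of the delay laws. The term $Kd$ becomes $Kd^{2/3}$ for geometric delays and $Kd^{2h/(2h+1)}$ for a path of $h$ geometric hops, and no adaptive policy improves these exponents. As a consequence, adding erasures to a delay channel can reduce the minimax regret by a polynomial factor.

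## I. INTRODUCTION

In many distributed bandit systems, a central learner sends commands to simple agents and observes the rewards through separate sensors. The agents send no acknowledgments and keep playing the last action they received. Hanna et al. [1] study this problem for $M$ agents with different erasure channels. Their algorithm, BatchSP2, repeats each command until it has very likely taken effect.

Section III-A of [1] extends the guarantee to channels that delay each command according to a known law. For identical channels with delays of order $d$, the bound over $T$ rounds is $\tilde O(\sqrt{KMT}+Md+Kd)$. For a single agent with erasures, the term $Kd$ is necessary, where $d$ is now the mean time between deliveries [2], [3]. To our knowledge, no corresponding lower bound is known for delays.

The two channels differ in an important way. An erasure channel lets few commands through. A delay channel delivers all of them, but in an unknown order. We ask what this reordering costs. Our contributions are the following.

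- We prove a regret lower bound for every adaptive policy, in terms of an explicit bandwidth of each channel (Theorem 2). This is our main result.
- We give an algorithm that matches it up to logarithmic factors, for all $K$, $M$ and $T$ (Theorem 1).
- We show that erasures can help. For geometric delays and a suitable horizon, they reduce the regret from $\tilde\Theta(Kd^{2/3})$ to $\tilde O(Kd^{4/9})$ (Theorem 3).

**Related Work.** The erasure lower bounds of [2], [3] rest on the best action not being delivered, so they do not apply here. Karakas et al. [4] unmix rewards linearly for best-arm identification over memoryless action channels. When rewards are delayed but labeled by their action, the additive cost of delay need not grow with $K$ [5]. For delayed, aggregated and anonymous rewards, Pike-Burke et al. [6] obtain an additive $\tilde O(Kd)$ and leave lower bounds open. In their model a pull produces one reward. In ours a command can be held for several rounds, which reveals nonlinear information about its mean.

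Our lower bound adapts the direct-sum and cut-and-paste argument of Bar-Yossef et al. [7] for the $\ell_\infty$ communication problem. It also uses moment matching [8], Poisson approximation in relative entropy [9], and the covering bound on information of Yang and Barron [10]. The new ingredient is a two-party simulation of the delay channel that brings these tools together. Our algorithm combines successive elimination, as in [1], with the cyclic prefix of multicarrier modulation [11]. The role of Fourier decay parallels statistical deconvolution [12].

**Paper Organization.** Section II defines the model and Section III the algorithm. Section IV states the regret bounds, Section V evaluates them, and Section VI concludes. The Appendix contains the complete proofs.

## II. PROBLEM FORMULATION

### A. Multi-Agent Bandits with Action Delays

There are $K\ge2$ actions. Playing action $a$ gives an independent reward in $[0,1]$ with unknown mean $\mu_a$.

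In every round $s$, the learner sends one command $a_s^{(m)}$ to each agent $m\in[M]$. It arrives in round $s+D_s^{(m)}$. The delays are independent, with a known law $p^{(m)}$ on $\{0,1,\dots\}$ for agent $m$. An agent that receives commands in a round adopts one of them uniformly at random. Otherwise it keeps its current action. The learner sees each agent's reward, but not the arrivals.

Each agent has a uniformly random initial action, which we treat as having been sent in all rounds $s\le0$. Appendix E considers channels that start empty.

The *age* $A_t^{(m)}$ is the number of rounds since the command played in round $t$ was sent. It does not depend on the policy, and its law $q^{(m)}$ does not depend on $t$.

**Design Objective.** The regret is
$$R_T=MT\max_a\mu_a-\mathbb E\sum_{m=1}^M\sum_{t=1}^T r_t^{(m)}.$$
The minimax regret $R_T^\star$ is the infimum over policies of the supremum of $R_T$ over reward distributions.

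Let $L=\lceil10\log_2(2KMT)\rceil$. Tildes hide fixed powers of $L$, and $C$ is a universal constant that may change from line to line. We drop the index $m$ when discussing one channel.

### B. Regular Channels and Their Bandwidth

Write $d=1+\mathbb ED$, $\sigma^2=\operatorname{Var}D$ and $\hat p(\omega)=\sum_up_ue^{-i\omega u}$. Call $p$ **regular** if it has two properties:

- It is log-concave: its support is an interval and $p_u^2\ge p_{u-1}p_{u+1}$.
- $|\hat p|$ is nonincreasing on $[0,\pi]$.

Constant, Bernoulli, geometric and Poisson laws are regular. Convolution preserves regularity, so any path made of such hops is regular.

We number the agents so that $d_1\le\dots\le d_M$. The channels are **ordered** if also $|\hat p^{(1)}|\ge\dots\ge|\hat p^{(M)}|$. Geometric channels with arbitrary means are an example.

For $\Delta\in(0,1]$, the **bandwidth** $W_m(\Delta)$ is the unique solution in $(0,\Delta^2]$ of
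$$W=\Delta^2\,|\hat p^{(m)}(W)|^2. \tag{1}$$
Our bounds are stated in terms of
$$\Phi=\sum_{m=1}^M\min\{d_m,T\}+\sup_{0<\Delta\le1}M\Delta\min\Big\{T,\ \frac{K}{\sum_{m}W_m(\Delta)}\Big\}. \tag{2}$$

## III. PROPOSED ALGORITHM

BatchSP2 lets the channel clear after every change of action. We let different actions overlap in the channel and then undo the mixing.

**Example 1.** Consider geometric delays, and send each action for $n\ll d$ rounds. A gap of $\Delta$ moves the mean reward by about $n\Delta/d$. Neighboring blocks have noticeably different effects for only about $n$ rounds. This suggests choosing $n(n\Delta/d)^2\approx1$, that is, $n\approx(d/\Delta)^{2/3}$. Equation (1), with $n\approx1/W$, is the general form of this calculation.

Let $M'=\lceil M/2\rceil$ and $\alpha_m=L\lceil2d_m\rceil+L$. Let $C_0$ be a sufficiently large universal constant.

**Algorithm 1 (Cyclic Elimination).** Start with all actions active. For batches $i=1,\dots,\lceil\log_2T\rceil$, set $\Delta_i=2^{-i}$ and do the following.

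1. **Schedule.**
   - If $K\ge M'$, let $n_m=\lceil\pi C_0/W_m(\Delta_i)\rceil$ and $\tau_i=\lceil2K/\sum_{m\le M'}n_m^{-1}\rceil$. Divide the active actions among the first $M'$ agents, giving agent $m$ at most $\lfloor\tau_i/n_m\rfloor$ of them. Its commands cycle through these actions in blocks of $n_m$ rounds.
   - If $K<M'$, give each active action $\lfloor M'/K\rfloor$ of the first $M'$ agents, and let $\tau_i=\lceil\Delta_i^{-2}/\lfloor M'/K\rfloor\rceil$.
   - Send any active action to agents without an assignment.
2. **Estimate.** Run $8L+1$ trials of $\alpha_{M'}+\tau_i$ rounds, discarding the first $\alpha_{M'}$ rounds of each. In each trial, estimate the means by least squares on one period (Lemma 2), or by averaging if $K<M'$.
3. **Eliminate.** Take the median estimate for each action. Remove actions whose median is more than $2\Delta_i$ below the largest.

After the last batch, send any active action. The schedule is feasible because $\sum_{m\le M'}\lfloor\tau_i/n_m\rfloor\ge2K-M'\ge K$.

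## IV. REGRET ANALYSIS

We first record some properties of a single channel, then give the upper and lower bounds.

**Lemma 1.** *Let $p$ be regular and $W=W(\Delta)$.*

*(a) $\mathbb P(D\ge k\lceil2d\rceil)\le2^{-k}$ for integers $k\geq 0$. Also $\sigma\le Cd$ and $\mathbb E\min\{1+D,T\}\ge\min\{d,T\}/C$.*

*(b) $\max_up_u\le1/\sigma$ and $W\ge\frac12\min\{\Delta^2,1/\sigma\}$.*

*(c) Any $\ell$ given rounds pass without an arrival with probability at most $e^{-\ell}$. Also $\mathbb P(A_t\ge\alpha)\le(2KMT)^{-5}$.*

*(d) $q\ge p/2$, and $|\hat q(\omega)|\ge\sqrt W/(16\Delta)$ for $|\omega|\le W/C_0$.*

**Lemma 2.** *Suppose the commands in all rounds $s\in\mathbb Z$ cycle through $k$ actions in blocks of length $n=\lceil\pi C_0/W(\Delta)\rceil$, over a regular channel. Then least squares on one period of rewards estimates each of the $k$ means without bias and with variance at most $\Delta^2/4$.*

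**Theorem 1.** *For ordered regular channels, Algorithm 1 has $R_T\le CL^2\Phi$ on every instance.*

*Proof Sketch of Theorem 1.* After its discarded rounds, a trial behaves like the periodic system of Lemma 2. Batch $i$ therefore uses only actions with gap $O(\Delta_i)$, and it lasts $\tilde O(d_{M'}+K/\sum_mW_m(\Delta_i))$ rounds. See Appendices A–C.

**Theorem 2.** *For regular channels, every policy has $R_T\ge\Phi/(CL^{10})$ on some Bernoulli instance. Hence $R^\star_T=\tilde\Theta(\Phi)$ for ordered regular channels.*

*Proof Sketch of Theorem 2.* A capacity bound is not enough, because the name of the best action takes only $\log_2K$ bits. We must show that finding it requires learning something about most other actions.

We split the instance between two players, Alice and Bob. Every command is given to one of them, who privately draws its delay and a tape of its rewards. The means lie at Chebyshev points, which allows the average of the two players' tape laws to be exactly the law of independent Bernoulli rewards.

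A cut-and-paste identity then shows that the learner cannot find a planted best action until the players have revealed $\tilde\Omega(K)$ nats. Channel $m$ reveals only $\tilde O(1+tW_m(\Delta))$ nats in $t$ rounds. See Appendix D.

## V. COMPARISON WITH REPETITION AND ERASURES

**Corollary 1.** *For $M$ identical channels with $d\ge2$,*
$$R_T^\star=\tilde\Theta\big(\min\{MT,\ \sqrt{KMT}+Md+KJ\}\big),$$
*with $J$ as follows. Constants may depend on the fixed number $h$.*

| Delay law | $J$ |
|---|---|
| Constant | $1$ |
| Poisson | $d^{1/2}$ |
| Geometric | $d^{2/3}$ |
| $h$ identical geometric hops | $d^{2h/(2h+1)}$ |
| $\lceil\ln d\rceil$ identical geometric hops | $d$ |

The guarantee of [1] corresponds to $J=d$ in every row. It is thus the best bound that depends only on the mean delay, but it is polynomially loose for each of the first four laws.

For geometric channels with different means, $1/W_m(\Delta)\asymp\Delta^{-2}+(d_m/\Delta)^{2/3}$. The harmonic sum that sets the batch length in [1] therefore has the right form, with the repetition count replaced by $(d_m/\Delta)^{2/3}$.

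**Theorem 3.** *Let $M=1$ and $T\ge K$, and let the delay law be regular. Suppose each command is also erased independently with probability $1-1/(8w)$, where $w=\lceil(T/K)^{2/3}\rceil$. Then $R^\star_T=\tilde O(K^{1/3}T^{2/3}+d)$.*

*Proof Sketch of Theorem 3.* Erasures make the agent hold each command for a long time. The learner can then read off the largest mean in a set of actions without knowing which action has it. Binary search locates that action. See Appendix G.

For example, take geometric delays, $K\ge d$ and $T=\lceil Kd^{2/3}\rceil$. The minimax regret is $\tilde\Theta(Kd^{2/3})$ without erasures and $\tilde O(Kd^{4/9})$ with them. A learner allowed to stay silent could create such erasures itself. So Theorem 2 depends on the rule, taken from [1], that a command is sent in every round.

## VI. CONCLUSION

For regular delay laws, the cost of reordered commands is set by the Fourier decay of the law, and cyclic deconvolution attains it up to logarithmic factors. We have not optimized those factors. Laws with oscillating Fourier transforms, such as the uniform law, remain open. So does the exact rate when delays are combined with erasures or silence.

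## APPENDIX: MISSING PROOFS

### A. Proof of Lemma 1

(a) A log-concave law has a nondecreasing hazard rate, so $\mathbb P(D\ge u+v)\le\mathbb P(D\ge u)\mathbb P(D\ge v)$. Markov's inequality gives the tail bound. Hence $\mathbb E(1+D)^2\le Cd^2$, which bounds $\sigma$. The last claim follows from the Paley–Zygmund inequality.

(b) Every log-concave law on $\mathbb Z$ has $\max_up_u\le2/\sqrt{1+4\sigma^2}$ [13]. For an independent copy $D'$ of $D$, we have $|\hat p(\omega)|^2=\mathbb E\cos(\omega(D-D'))\ge1-\sigma^2\omega^2$. So $W\le1/(2\sigma)$ implies $W\ge\frac34\Delta^2$.

(c) Commands arrive independently, and the expected number of arrivals in each round is one. This gives $e^{-\ell}$. If $A_t\ge\alpha$, then the last $L$ rounds contain either no arrival or an arrival with delay at least $L\lceil2d\rceil$. This has probability at most $e^{-L}+L2^{-L}\le(2KMT)^{-5}$.

(d) Break ties by replacing each delay with $X=D-Y$, where $Y$ is independent and uniform on $[0,1)$. The agent plays the latest arrival. The density $f$ of $X$ equals $p_u$ on $(u-1,u]$.

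Put $b_u(y)=\mathbb P(u-y<X\le u)$. Then $\sum_ub_u(y)=y$ and $b_u(y)\le y/\sigma$. Moreover,
$$q_u=\int_0^\infty f(u-y)\Lambda_u(y)\,dy,\qquad\Lambda_u(y)=\prod_{v\ne u}(1-b_v(y))\le e^{1-y}. \tag{3}$$
The full product $\Lambda=\prod_v(1-b_v)$ satisfies $1-y\le\Lambda(y)\le e^{-y}$ and $\Lambda_u=\Lambda+b_u\Lambda_u$. Therefore
$$q=p*g+\zeta,\qquad g_j=\int_j^{j+1}\Lambda(y)\,dy,\qquad\zeta\ge0,\qquad\|\zeta\|_1\le e/\sigma.$$
Here $g_0\ge1/2$ and $\sum_{j\ge1}g_j\le1/e$. So $q\ge p/2$ and $|\hat q|\ge|\hat p|/8-e/\sigma$.

Suppose $\sigma\ge4000$. For $|\omega|\le W$, part (b) gives
$$|\hat p(\omega)|\ge\sqrt W/\Delta\ge(2\sigma)^{-1/2}\ge16e/\sigma,$$
and the claim follows.

Suppose $\sigma<4000$. By (3), $\sum_uq_u|u-\mathbb ED|\le\sum_{j\geq0}e^{1-j}(\sigma+j)\le C$. Then $|\hat q(\omega)|\ge1-C|\omega|\ge1/2$ for $|\omega|\le1/C_0$. This suffices because $W\le\Delta^2\le1$. ∎

### B. Proof of Lemma 2

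Let $\mu\in\mathbb R^k$ list the means. The expected rewards over one period form a vector $\mathbf B\mu$, where the known matrix $\mathbf B$ repeats each entry $n$ times and then convolves cyclically with $q$.

At $\omega_j=2\pi j/(kn)$, the discrete Fourier transform of $\mathbf B\mu$ has modulus
$$|\hat q(\omega_j)|\cdot\Big|\sum_{l=0}^{n-1}e^{-i\omega_jl}\Big|\cdot|\tilde\mu_j|,$$
where $\tilde\mu$ is the $k$-point transform of $\mu$. For $-k/2<j\le k/2$ we have $|\omega_j|\le\pi/n\le W/C_0$, and the middle factor is at least $2n/\pi$. Parseval's identity and Lemma 1(d) give
$$\|\mathbf B\mu\|^2\ge\frac{nW}{64\pi^2\Delta^2}\|\mu\|^2\ge\frac{C_0}{64\pi\Delta^2}\|\mu\|^2.$$
Each least-squares coordinate is therefore an unbiased statistic $\sum_tw_tr_t$ with $\|w\|^2\le64\pi\Delta^2/C_0$.

It remains to show that its variance is at most $5\|w\|^2$. Given the variables $X_s$ of Appendix A, the variance is at most $\|w\|^2/4$.

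Let $\mathcal H_s$ be the set of rounds in which command $s$ is played. Resampling $X_s$ changes the played command only on the old and new sets $\mathcal H_s$. By the Efron–Stein and Cauchy–Schwarz inequalities, the conditional mean has variance at most
$$2\sum_s\mathbb E\Big(\sum_{t\in\mathcal H_s}|w_t|\Big)^2\le2\sum_tw_t^2\,\mathbb E|\mathcal H_{t-A_t}|.$$
Lemma 1(c) gives $\mathbb E|\mathcal H_{t-A_t}|\le1+2\sum_{\ell\ge1}e^{-\ell}<2.2$, as required. ∎

### C. Proof of Theorem 1

Couple each trial with an ideal trial. The two share the delays and tie-breaks of commands sent during the trial, and the same table of rewards. In the ideal trial, the schedule extends periodically into the past, with fresh delays.

The two trials agree on the retained rounds if the ages of each agent $m$ stay below $\alpha_m$ in both systems. By Lemma 1(c), this holds throughout the horizon except with probability $2MT(2KMT)^{-5}$.

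Given the past, the ideal trials of a batch are independent. Each ideal estimate has variance at most $\Delta_i^2/4$, by Lemma 2, or directly when $K<M'$. By the inequalities of Chebyshev and Hoeffding, a median errs by more than $\Delta_i$ with probability at most $e^{-L}$. All these failures together contribute at most $1$ to the regret.

Without a failure, a best action always survives. Commands in batch $i$ have gap at most $8\Delta_i$, and commands after the last batch have gap at most $4/T$. These bounds do not increase with time, and the ages of agent $m$ are below $\alpha_m$. Hence
$$R_T\le1+4M+\sum_m\min\{\alpha_m,T\}+8M\sum_i\Delta_i\min\{T,(8L+1)(\alpha_{M'}+\tau_i)\}.$$
Ordering gives $\sum_{m\le M'}W_m\ge\frac12\sum_mW_m$, and we always have $W_m(\Delta)\le\Delta^2$. So in both cases of the schedule, $\tau_i\le1+CK/\sum_mW_m(\Delta_i)$. Also $\alpha_m\le4Ld_m$, and
$$M\min\{d_{M'},T\}\le2\sum_m\min\{d_m,T\}. \tag{4}$$
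There are at most $L$ batches and $\sum_i\Delta_i\le1$. Thus $R_T\le CL^2\Phi$. ∎

### D. Proof of Theorem 2

Fix a policy, $\Delta\in(0,1]$ and $1\le t\le T$. Write $W_m=W_m(\Delta)$. All suprema of regret below are over Bernoulli instances.

**Step A: Splitting the rewards between two players.** Consider the cycle on $\mathbb Z_{2L}$, in which edge $j$ joins vertices $j-1$ and $j$. Give edge $j$ the mean
$$\theta_j=\frac12+\frac{\Delta}{32L^2}\cos\frac{\pi j}{L}.$$
Then $\theta_0-\theta_j\ge\Delta/(16L^4)$ for $j\ne0$.

A *tape* is an element of $\{0,1\}^{L-1}$. Let $U$ be the uniform law on tapes, and let $\phi_j=\mathrm{Ber}(\theta_j)^{\otimes(L-1)}$. For each tape $z$, $\phi_j(z)$ is a trigonometric polynomial in $\pi j/L$ of degree less than $L$. Hence
$$\sum_{j=0}^{2L-1}(-1)^j\phi_j=0. \tag{5}$$
Also $|\phi_j/U-1|\le(1+\Delta/(16L^2))^L-1\le\Delta/(8L)$.

Define $\psi_0=U$ and $\psi_j=2\phi_j-\psi_{j-1}$ for $1\le j<2L$. Each $\psi_v$ has total mass one, and
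$$|\psi_v/U-1|\le\Delta/2,\qquad\phi_j=\tfrac12(\psi_{j-1}+\psi_j)\quad\text{for all }j\in\mathbb Z_{2L}. \tag{6}$$
The inequality follows by induction, and the case $j=0$ of the identity is (5). In particular, the $\psi_v$ are probability laws.

For each action $a$, Alice holds an even vertex $x_a$ and Bob an odd vertex $y_a$. If these form edge $j$, the action has law $\mathrm{Ber}(\theta_j)$.

The players share public randomness $S$. It contains the learner's coins, the initial actions, tie-breaking coins, and a uniformly random *owner* for every command. It also contains all delays of the agents with $\sigma_m\le\Delta^{-2}$. The protocol is as follows.

1. The owner of a command privately draws a tape from $\psi_v$, where $v$ is the owner's vertex for the commanded action. The owner also draws the delay, unless it is public.
2. In each round $u=1-L,\dots,t$, each player announces, for each agent, the multiset of tapes on that player's arriving commands.
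3. One announced tape is chosen uniformly. Its successive bits are the agent's rewards until the next arrival. If no bit is available, the reward is $0$.

Both players can run the learner on these rewards, so both know its commands. Let $\Pi$ be the transcript.

By (6), after averaging over the owner, each tape consists of independent rewards of the commanded action, independently of its delay. The simulation can therefore be coupled to agree with the real system unless some agent has $L-1$ consecutive rounds without an arrival. This exception has probability at most $MTe^{1-L}\le1/100$.

**Step B: Finding a planted action requires much information.** Independently for each action, draw $V_a$ uniformly from $\{1,\dots,2L-2\}$ and $\xi_a$ uniformly from $\{0,1\}$. Assign edge $V_a+\xi_a$ to the action. This prior never uses edge $0$. Given $V$, one endpoint of each edge is fixed, so the two players' inputs are conditionally independent. Set
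$$\mathcal I=I(\xi;\Pi\mid V,S),\qquad\mathcal I_a=I(\xi_a;\Pi\mid V,S).$$
Independence of the $\xi_a$ gives $\sum_a\mathcal I_a\le\mathcal I$.

Fix $a$. Let $Q_j$ be the density of $(V_{-a},S,\Pi)$ when action $a$ is given edge $j$ and the others follow the prior. The reference measure is the law of $(V_{-a},S)$ times counting measure.

Given $S$, the probability of a transcript is a function of Alice's input times a function of Bob's. This factorization survives averaging over the other actions given $V_{-a}$, by conditional independence. So at each point, $Q_j$ has the form $F(x_a)G(y_a)$. The even edges cover every vertex once, and so do the odd edges. Therefore, pointwise,
$$\prod_{j\text{ even}}Q_j=\prod_{j\text{ odd}}Q_j. \tag{7}$$

Let $\mathcal E=\sum_{v=1}^{2L-2}|Q_v-Q_{v+1}|$. Where $\mathcal E<Q_1/2$, we have $Q_j\ge Q_1/2$ for all $j\ne0$, and (7) gives
$$Q_0=Q_1\prod_{i=1}^{L-1}\frac{Q_{2i+1}}{Q_{2i}}\ge Q_1\prod_{i=1}^{L-1}\Big(1-\frac{2|Q_{2i+1}-Q_{2i}|}{Q_1}\Big)\ge Q_1-2\mathcal E.$$
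Elsewhere $Q_0\ge Q_1-2\mathcal E$ holds trivially. The density $\bar Q$ under the prior is a mixture of $Q_1,\dots,Q_{2L-1}$, so $Q_0\ge\bar Q-3\mathcal E$.

By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathcal I_a\ge\frac1{2L-2}\sum_{v=1}^{2L-2}\frac{\|Q_v-Q_{v+1}\|_1^2}8\ge\frac{\|\mathcal E\|_1^2}{32L^2}.$$
Write $\mathbb P$ for probability under the prior, and $\mathbb P_a$ when action $a$ is planted at edge $0$. For every event $B$ determined by $(S,\Pi)$, we obtain
$$\mathbb P_a(B)\ge\mathbb P(B)-18L\sqrt{\mathcal I_a}. \tag{8}$$

Let $B_a$ be the event that $a$ is the initial action of at most $M/4$ agents and is named in at most $Mt/(4L)$ commands of rounds $1,\dots,t$. On every outcome, at most $4L+4$ actions violate this. Suppose that
$$K\ge20L\qquad\text{and}\qquad\mathcal I\le K/(72L)^2. \tag{9}$$
Averaging (8) over $a$ then gives an action with $\mathbb P_a(B_a)\ge1/2$.

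Outside the exception in Step A, every command is played for fewer than $L$ rounds. So with probability at least $1/4$, the best action $a$ is played at most $Mt/2$ times in the first $t$ rounds. Under (9), therefore,
$$\sup R_T\ge\frac{Mt\Delta}{128L^4}. \tag{10}$$

**Step C: The channels reveal little information.** We show that, for a universal constant $C_1\geq1$,
$$\mathcal I\le C_1L^4\Big(M+t\sum_mW_m\Big). \tag{11}$$

Let $\bar t=t+L$. Let $\mathcal F_u$ be generated by $\xi,V,S$ and the identities, arrival rounds and tapes of all commands that arrived before round $u$. It determines the commands up to round $u$. Given $\mathcal F_u$, the $2M$ messages of round $u$ are independent.

For one agent and one player, write $N_u$ for the message of round $u$, viewed as a vector of counts indexed by tapes. Let $N=(N_u)_u$. Entropy is subadditive and decreases under conditioning, so $\mathcal I$ is at most the sum over the $2M$ agent–player pairs of
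$$\mathcal J=H(N\mid S)-\sum_uH(N_u\mid\mathcal F_u).$$
These entropies are finite because the counts have finite means. It suffices to prove $\mathcal J\le CL^3(1+\bar tW)$.

*Public delays.* Suppose $\sigma\le\Delta^{-2}$. Compare each message with the same number of uniform tapes, a number that $S$ determines. By (6), each tape contributes relative entropy at most $\Delta^2/4$. Thus $\mathcal J\le\bar t\Delta^2\le2\bar tW$, by Lemma 1(b).

For the rest of this step, assume $\sigma>\Delta^{-2}$. Then the delays are private and $1/\sigma\le2W$.

*Poisson approximation.* Let $\eta_k=p_k/\mathbb P(D\ge k)$ be the hazard rate, with $0/0=0$, and let $\kappa=\sum_kp_k\eta_k$. Indices with $\mathbb P(D\ge k)<1/\bar t$ contribute at most $1/\bar t$ to $\kappa$. Over the other indices $\sum_k\eta_k\le1+\ln\bar t$, since $\mathbb P(D\ge k)=\prod_{j<k}(1-\eta_j)$. Using $p_k\le1/\sigma\le2W$,
$$\bar t\kappa\le CL(1+\bar tW). \tag{12}$$

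Let $o_s$ indicate that our player owns command $s$, and let $v_s$ be this player's vertex for its action. Given $\mathcal F_u$, the commands $s\le u$ contribute to $N_u$ independently. Command $s$ contributes a tape of law $\psi_{v_s}$ with probability
$$\gamma_s=o_s\,\mathbf 1\{D_s\ge u-s\}\,\eta_{u-s}.$$
We have $\mathbb E\gamma_s=p_{u-s}/2$ and $\sum_s\mathbb E\gamma_s^2=\kappa/2$.

Put $\lambda_u=\sum_s\gamma_s\psi_{v_s}$, and let $\mathrm{Poi}_\lambda$ be the law of independent Poisson counts with means $\lambda(z)$. The relative entropy of $\mathrm{Ber}(\gamma)$ from the Poisson law of mean $\gamma$ is $(1-\gamma)\ln(1-\gamma)+\gamma\le\gamma^2$. By data processing,
$$-\mathbb E\ln\mathrm{Poi}_{\lambda_u}(N_u)\le H(N_u\mid\mathcal F_u)+\kappa. \tag{13}$$

Define $\bar\lambda_u=\frac12\sum_sp_{u-s}\psi_{v_s}$ and $\|\nu\|_U^2=\sum_z\nu(z)^2/U(z)$. The terms of
$$\lambda_u-\bar\lambda_u=\sum_s(\gamma_s-\mathbb E\gamma_s)\psi_{v_s}$$
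are orthogonal in expectation. Indeed, even for an adaptive policy, $(o_s,D_s)$ is independent of $v_s$ and all earlier terms taken together. Since $\|\psi_v\|_U\le3/2$,
$$\mathbb E\|\lambda_u-\bar\lambda_u\|_U^2\le2\kappa. \tag{14}$$

*Covering the possible intensities.* Let $b^v_s=\mathbf 1\{1\le s\le t,\ v_s=v\}$. As $v_s=v_0$ for $s\le0$,
$$\bar\lambda_u=\tfrac12\psi_{v_0}+\tfrac12\sum_v(\psi_v-\psi_{v_0})\,(p*b^v)_u. \tag{15}$$
For any $b\in\{0,1\}^t$, consider the low-frequency part of $p*b$,
$$\ell(u)=\frac1{2\pi}\int_{-W}^W\hat p(\omega)\hat b(\omega)e^{i\omega u}\,d\omega.$$
Regularity and (1) give $\|p*b-\ell\|_2\le\sqrt W\|b\|_2/\Delta$. Also $\|\ell\|_2\le\sqrt t$, and the $L$-th derivative of $\ell$ is bounded by $tW^L$.

Cut the $\bar t$ rounds into at most $1+\bar tW$ intervals of length at most $1/W$. On each, $\ell$ is within $t/L!\le1/\bar t$ of a polynomial of degree less than $L$. So on these rounds, $\ell$ is within Euclidean distance $1$ of a fixed subspace of dimension at most $L(1+\bar tW)$. The ball of radius $\sqrt t$ in this subspace has a $1$-net of size at most $(3\sqrt t)^{L(1+\bar tW)}$. Every $p*b$ is within $2+\sqrt W\|b\|_2/\Delta$ of a net point.

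In (15), let $v_0$ range over all vertices, replace each $p*b^v$ by an arbitrary net point, and clip the result to $[U/4,3U/4]$. This defines a deterministic family $\mathcal G$ of sequences $\rho=(\rho_u)_u$ with
$$\ln|\mathcal G|\le CL^3(1+\bar tW). \tag{16}$$
Clipping cannot increase the distance to $\bar\lambda_u$, which lies in the same range. Moreover $\|\psi_v-\psi_{v_0}\|_U\le\Delta$ and $\sum_v\|b^v\|_2\le\sqrt{2Lt}$. So on every outcome, some $\rho^*\in\mathcal G$ satisfies
$$\sum_u\|\bar\lambda_u-\rho_u^*\|_U^2\le\big(2L+\tfrac12\sqrt{2LtW}\big)^2\le8L^2+LtW. \tag{17}$$

*Accounting for adaptivity.* The choice of $\rho^*$ depends on the messages. To handle this, set
$$\chi_u(\rho)=\sum_z\frac{(\lambda_u(z)-\rho_u(z))^2}{\rho_u(z)},\qquad Z(\rho)=\prod_u\frac{\mathrm{Poi}_{\lambda_u}(N_u)}{\mathrm{Poi}_{\rho_u}(N_u)}e^{-\chi_u(\rho)}.$$
For any $\mathcal F_u$-measurable $g\ge0$, conditional independence and $1+x\le e^x$ give
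$$\mathbb E\Big[\prod_zg(z)^{N_u(z)}\,\Big|\,\mathcal F_u\Big]\le\exp\sum_z\lambda_u(z)(g(z)-1).$$
Taking $g=\lambda_u/\rho_u$ shows that each factor of $Z(\rho)$ has conditional mean at most one. Thus $\mathbb EZ(\rho)\le1$ for every fixed $\rho$, and Jensen's inequality gives $\mathbb E\ln Z(\rho^*)\le\ln|\mathcal G|$.

Now bound $H(N\mid S)\le H(N)$ by the cross-entropy with the uniform mixture of the laws $\prod_u\mathrm{Poi}_{\rho_u}$, $\rho\in\mathcal G$:
$$\begin{aligned}H(N\mid S)&\le\ln|\mathcal G|-\mathbb E\sum_u\ln\mathrm{Poi}_{\rho_u^*}(N_u)\\&\le2\ln|\mathcal G|+\mathbb E\sum_u\chi_u(\rho^*)-\mathbb E\sum_u\ln\mathrm{Poi}_{\lambda_u}(N_u).\end{aligned}$$
Since $\rho_u^*\ge U/4$,
$$\chi_u(\rho^*)\le8\|\lambda_u-\bar\lambda_u\|_U^2+8\|\bar\lambda_u-\rho^*_u\|_U^2.$$
Combining this with (12)–(14), (16) and (17) gives $\mathcal J\le CL^3(1+\bar tW)$. This proves (11).

**Step D: Combining the bounds.** We begin with the first term of $\Phi$. Let one uniformly random action have reward $1$ and the others reward $0$. The ages and the commands of rounds $s\le1$ are independent of this choice. By Lemma 1(a) and (d),
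$$\sup R_T\ge\frac12\sum_m\sum_{u=1}^T\mathbb P(A_u^{(m)}\ge u-1)\ge\frac1C\sum_m\min\{d_m,T\}. \tag{18}$$

For the second term, let $\Gamma=2\cdot72^2C_1L^6$.

If $K\ge\Gamma M$, take $t=\min\{T,\lfloor K/(\Gamma\sum_mW_m)\rfloor\}$, which is at least $1$. Then (11) implies (9), and (10) gives
$$\sup R_T\ge\frac{M\Delta}{CL^{10}}\min\Big\{T,\frac K{\sum_mW_m}\Big\}.$$

If $K<\Gamma M$, Lemma 1(a) and (b) give $\sum_mW_m\ge M/(C(\Delta^{-2}+d_{M'}))$. Hence
$$M\Delta\min\Big\{T,\frac K{\sum_mW_m}\Big\}\le C\min\{MT,\sqrt{KMT}\}+C\Gamma M\min\{d_{M'},T\}.$$
The last term is at most $CL^6\sup R_T$, by (4) and (18). For the other term, an ordinary bandit policy with $n=MT$ pulls can simulate our whole system. Every such policy has regret at least $\min\{n,\sqrt{Kn}\}/C$ on some Bernoulli instance [14].

Since $\Delta$ was arbitrary, the theorem follows. ∎

### E. Channels That Start Empty

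Suppose no commands precede round $1$, and each agent plays its initial action until the first arrival. Theorem 1 is unchanged. When the ages are below $\alpha_m$, the two starting conventions give the same played commands after round $\alpha_m$, and its proof uses nothing else.

Theorem 2 still holds if $K\ge CL^6\sum_md_m$ for a large enough $C$. Modify the protocol as follows.

- Keep the commands of rounds $s\le0$ as phantoms, announced as before.
- For $0\le s\le\alpha_m$, both players also announce their vertices for $a^{(m)}_s$.
- Up to round $\alpha_m$, they announce the sending round of each genuine arrival. Rewards of these arrivals, and of the initial action, are drawn with public coins. Later arrivals use their tapes.

The simulation remains faithful unless a phantom arrives in $(\alpha_m,T]$ for some $m$. This has probability at most $MT2^{-L}$.

The new messages have total entropy $O(L\sum_m\alpha_m)=O(L^2\sum_md_m)$, which is added to (11). In $B_a$, also require that no agent $m$ is sent $a$ by round $\alpha_m$. This excludes at most $\sum_m(\alpha_m+1)\le K/100$ further actions. Steps B and C and the case $K\ge\Gamma M$ of Step D then apply with larger constants.

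Finally, (18) is not needed. The first term of $\Phi$ is at most $\min\{MT,K\}$, which is at most the second term at $\Delta=1$.

### F. Proof of Corollary 1

If $d>T$, then $\Phi\asymp MT$ and the claim holds. So assume $d\le T$. Substituting into (2) shows that it suffices to prove
$$1/W(\Delta)\le C(\Delta^{-2}+J/\Delta)\qquad\text{and}\qquad1/W(1)=\tilde\Omega(J).$$

For a constant delay, $W(\Delta)=\Delta^2$.

For a Poisson delay, $|\hat p(\omega)|^2=e^{-4(d-1)\sin^2(\omega/2)}$, so $W(1)\le C\sqrt{\ln(2d)/d}$. Lemma 1(b) gives the other inequality.

For $h$ geometric hops of mean $g=(d-1)/h$ each,
$$|\hat p(\omega)|^{-2}=\big(1+4g(1+g)\sin^2(\omega/2)\big)^h.$$
For fixed $h$, equation (1) becomes $\Delta^2\asymp W+d^{2h}W^{2h+1}$. Thus $1/W\asymp\Delta^{-2}+(d^h/\Delta)^{2/(2h+1)}$, which gives both inequalities.

For $h=\lceil\ln d\rceil$, if $W(1)>\pi/g$, then (1) would give $1\ge5^h\pi/g>1$. So $1/W(1)\ge g/\pi=\tilde\Omega(d)$. Lemma 1(a) and (b) give the other inequality. ∎

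### G. Proof of Theorem 3

Let $\beta=L\lceil2d\rceil$. We first describe a test that estimates $\max_{a\in B}\mu_a$ for a set $B$ of actions.

A *pass* sends each action of $B$ for $8w$ rounds. It is padded before and after by $\beta+8wL$ rounds of some action of $B$. The test runs $L$ passes. Its score is the largest average reward over any $w$ consecutive rounds after its first pad.

Call an action *isolated* in a pass if a command of its block is delivered, and no other command of that pass arrives in the same round or the next $w-1$ rounds. Some command of the block is delivered with probability at least $1-1/e$. The expected number of pairs consisting of such a command and an interfering arrival is at most $1/8$. So the action is isolated with probability more than $1/2$, independently across passes.

The policy performs binary search. It splits the current set in half, tests both halves, and keeps the one with the higher score. It then sends the remaining action until the end.

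By Lemma 1(a), the argument for Lemma 1(c), the Azuma–Hoeffding inequality and a union bound, the following all hold with probability at least $1-1/T$:

- Every command sent or arriving in $[1,T]$ has delay less than $\beta$.
- Every $8wL$ consecutive rounds in $[1,T]$ contain an arrival.
- Every average of $w$ consecutive rewards is within $\sqrt{L/w}$ of the average of the means played.
- In every test, every action is isolated in some pass.

On this event, only actions of $B$ are played after the first pad of its test, and each of them fills a whole window of $w$ rounds. The score is therefore within $\sqrt{L/w}$ of $\max_{a\in B}\mu_a$.

The search has at most $L$ levels, so its output has gap at most $2L\sqrt{L/w}$. The agent is playing this output after at most $CL^3(Kw+d)$ rounds. Hence
$$R_T\le1+CL^3(Kw+d)+2L^{3/2}T/\sqrt w=\tilde O(K^{1/3}T^{2/3}+d).\qquad∎$$
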